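# Distributed Control of Underlay Edge Networks with Dependent Links: Sharp Asymptotics for the Worst-Case Cost of Mini-Slot Contention

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ mutually interfering edge links that contend through $M$ mini-slots, subject to interference constraints at a core access point. For independent and identically distributed (iid) links and $M\ge N$, Sarikaya *et al.* guaranteed a fraction of the centralized utility whose explicit factor is below $1/2$. We allow any joint distribution across links, with states that are iid over time and have finite second moments. First, we give a distributed algorithm with an explicit utility guarantee and deterministically bounded queues. It uses shared randomness and two scalar parameters in place of channel distributions. Second, we determine the best worst-case guarantee. Let $\kappa$ bound the ratio of the root mean square of the largest utility-weighted rate to the optimal utility. For fixed $\kappa>4/\pi$, as $M\to\infty$ with $N^2/M\to\infty$ and $\ln N=o(M)$, the optimal fraction is

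$$1-\Big(\frac23+o(1)\Big)\sqrt{\frac{D(\kappa)\ln(N^2/M)}{M}},$$

where $D(\kappa)$ is explicit and at most $16+8\ln\kappa$. The converse covers every rule for choosing a mini-slot from the local state. Finally, for $3\le N=O(\sqrt M)$, the optimal loss has order $N/M$.

**Index Terms.** Mobile edge networks, distributed scheduling, flow control, correlated fading, contention resolution.

## I. Introduction

### A. Background and Motivation

In an underlay edge network, nearby device pairs reuse the band of a core access point (AP). Only one pair can transmit at a time, and interference at the AP must remain limited. A centralized max-weight scheduler combined with flow control approaches the optimal utility $U^*$, but it must collect every channel state in every slot.

Sarikaya, Inaltekin, Alpcan and Evans [1] avoid this collection with the Channel-Aware Distributed Scheduler (CADS). Each pair maps its weight to one of $M$ mini-slots, and a pair transmits if it alone signals first. Their main guarantee [1, Theorem 6] assumes independent links, identically distributed weights with known distributions, and $M\ge N$. It gives utility at least $\alpha^*U^*-O(1/V)$ with mean backlog $O(V)$, where

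$$\alpha^*=\beta\,\frac{1-(N/M)^N}{\left(1+\frac1{N-1}\right)^{N-1}}. \tag{1}$$

Here $\beta$ is an unevaluated ratio of expected maximum weights under the distributed and centralized algorithms. The explicit factor in (1) is below $1/2$, however large $M$ is.

Independence is a strong assumption for nearby devices, which share obstacles and external interferers. Under dependence, a high weight need not suggest that a pair is the best one, since many other weights may be high at the same time. We ask how much utility mini-slot contention can guarantee in this situation.

### B. Contributions

We keep the contention protocol of [1] and remove the assumptions of independence across links, identical distributions and $M\ge N$. States remain iid over time. Our algorithms need a common random seed and two scalars $(\sigma,\kappa)$, defined in Section III.

First, Theorem 1 gives explicit utility fractions with no unevaluated factor. For independent links, if $U^*$ is known, its fraction does not involve $\kappa$ and exceeds $1/2$ whenever $M\ge\max\{N,200\}$.

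Second, Theorems 2 and 3 identify the optimal worst-case loss under arbitrary dependence, for fixed $\kappa>4/\pi$. They give its leading constant when $N^2\gg M\gg\ln N$, and its order when $3\le N=O(\sqrt M)$. The algorithm attaining the constant perturbs each weight by exponential noise of random scale. The converse holds even if the mini-slot rules are chosen with knowledge of the joint distribution and all queues.

## II. Related Work

The closest work is [1], whose flow controller and virtual interference queue we retain. The passage from approximate max-weight scheduling to a utility guarantee follows the Lyapunov framework of [2]; see also [3].

Shah, Mehta and Yim [4] found the optimal timer scheme for iid metrics with a known distribution. For large $N$ and $M$, their recursion gives a failure probability of about $2/M$. Theorem 3 shows that a loss of this order cannot be guaranteed for many dependent links. Talak and Mehta [5] treat an unknown number of nodes.

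Splitting algorithms [6], including a correlation-aware version [7], let nodes contend repeatedly in response to feedback. They form a different protocol class, to which our converse does not apply. The schemes in [8], [9] obtain optimality with continuous backoff times, and [9] also gives a reservation scheme with a variable number of rounds.

Several ingredients of our algorithms are known. Serving geometric weight classes in order appears in [10], and geometrically increasing slot probabilities appear in [11]. Randomizing access exponentially in the weight underlies [8], [9]. The memoryless bound on the gap between two exponentially shifted scores is used in [12]. Our noise scale has the equal-revenue distribution of auction theory, and we analyze it with the envelope identity familiar from [13]. We are not aware of earlier matching bounds on the utility loss of mini-slot contention under arbitrary dependence.

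## III. System Model, Scheduling Policy and Network Stability

### A. System Model

There are $N\ge2$ pairs. In slot $t$, pair $i$ observes its rate $R_i(t)\ge0$ and its gain $g_i(t)\ge0$ to the AP. The vector of these states is iid over time and has finite second moments. Its joint distribution across pairs is arbitrary. The transmit power is $P$.

Let $\mathcal I_i(t)$ indicate a transmission by pair $i$, so that $\sum_i\mathcal I_i(t)\le1$. The interference constraints require $\mathcal I_i=0$ when $Pg_i>\nu$, and a long-run average of $\mathsf E[\sum_i\mathcal I_iPg_i]$ at most $\gamma$.

Pair $i$ admits $A_i(t)\in[0,A_{\max}]$ bits into an initially empty queue:

$$Q_i(t+1)=[Q_i(t)-\mathcal I_i(t)R_i(t)]^++A_i(t).$$

Its utility $U_i$ is increasing, concave and continuously differentiable, with $U_i(0)=0$. Write

$$\bar q_i=U_i'(0),\qquad \bar x_i(T)=\frac1T\sum_{t<T}\mathsf E[A_i(t)].$$

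### B. Scheduling Policy

**Definition 1.** An *$M$-mini-slot algorithm* consists of a flow controller and the following scheduler. Before the states of a slot are drawn, measurable maps $\Theta_i$ from local states to $\{1,\dots,M+1\}$ are chosen. The choice may be random and may depend on the channel distribution and the entire past. Pair $i$ selects $m_i=\Theta_i(R_i,g_i)$, where $M+1$ means abstention. It transmits if $m_i<m_j$ for all $j\ne i$.

The maps need not be monotone or common to all pairs. Rates are counted over the data phase, also for the centralized benchmark. If each mini-slot occupies a fraction $\tau$ of the slot, concavity shows that our achievable fractions, multiplied by $1-M\tau$, hold against a centralized scheduler with no overhead.

### C. Network Stability and Worst-Case Efficiency

The stability region $\Lambda$ consists of the vectors $x$ such that $x_i\le\mathsf E[\mathcal I_iR_i]$ for all $i$ under some stationary centralized policy meeting the interference constraints. We assume that

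$$U^*=\sup\Big\{\sum_iU_i(x_i):x\in\Lambda\cap[0,A_{\max}]^N\Big\}>0.$$

**Definition 2.** For $\kappa\ge1$, a network is a *$(\sigma,\kappa)$-network* if

$$\mathsf E\big[\max_i(\bar q_iR_i)^2\big]\le\sigma^2\quad\text{and}\quad 0<\sigma\le\kappa U^*.$$

Every network in our model satisfies this for some $\sigma$ and $\kappa$.

An algorithm is *stable* if $\limsup_T T^{-1}\sum_{t<T}\sum_i\mathsf E[Q_i(t)]<\infty$. Let $U^{(M)}$ be the supremum of $\liminf_T\sum_iU_i(\bar x_i(T))$ over stable $M$-mini-slot algorithms that meet the interference constraints.

**Definition 3.** The *worst-case efficiency* $\alpha(N,M,\kappa)$ is the infimum of $U^{(M)}/U^*$ over all $\sigma$ and all $(\sigma,\kappa)$-networks with $N$ pairs.

## IV. Dynamic Control of the Edge Network

As in [1], the AP broadcasts the virtual queue

$$Z(t+1)=\Big[Z(t)-\gamma+\sum_i\mathcal I_i(t)Pg_i(t)\Big]^+,\qquad Z(0)=0.$$

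**Control Algorithm.** Fix $V>0$. In each slot, pair $i$ performs two steps.

1. **Flow control.** It admits an amount $A_i$ maximizing $VU_i(x)-Q_ix$ over $[0,A_{\max}]$.
2. **Scheduling.** With $q_i=\min\{Q_i/V,\bar q_i\}$ and $z=Z/V$, it computes
$$w_i=(q_iR_i-zPg_i)^+\,\mathbf 1\{Pg_i\le\nu\}.$$
It abstains if $w_i=0$. Otherwise a *mapping* determines its mini-slot from $i$, $w_i$ and shared randomness. This randomness is fresh in each slot and independent of the channels.

Let $w^*=\max_iw_i$. Let $Y$ be the weight of the transmitting pair, with $Y=0$ if there is none. Put

$$B=\tfrac12\big(NA_{\max}^2+\gamma^2+\mathsf E[\max_iR_i^2]+P^2\mathsf E[\max_ig_i^2]\big).$$

We say that a mapping *achieves the fraction $\alpha$* if, for every $V>0$, the control algorithm meets both interference constraints and satisfies

$$\sum_iU_i(\bar x_i(T))\ge\alpha U^*-\frac BV,\qquad Q_i(t)\le V\bar q_i+A_{\max}$$

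for all $T\ge1$, $t$ and $i$.

**Lemma 1.** Let $0\le c_1\le1$ and $c_2\ge0$. Suppose that, for every fixed $q\in\prod_i[0,\bar q_i]$ and $z\ge0$,

$$\mathsf E[Y]\ge c_1\min\{\mathsf E[w^*],U^*\}-c_2U^*.$$

Then the mapping achieves the fraction $c_1-c_2$.

*Proof:* See Appendix A. ∎

## V. Channel-Aware Distributed Algorithms for Dependent Links

### A. CADS with Cell Mapping

The first mapping sorts weights into cells and breaks ties by random ranks. Choose $\delta\in(0,1/2]$ and an integer $K\ge1$ with $(K+1)\ell\le M$, where

$$\ell=\min_{1\le j\le N}\big(j+\lceil\delta^{-1}\ln(N/j)\rceil\big)\le N.$$

Set $r=\ln(2\kappa+1)$, $a=\sigma e^{-r}$, $c=\sigma e^r$ and

$$\phi(w)=\ln\frac{w+a}{w+c}\in[-2r,0).$$

The following three random choices are independent.

1. A uniformly shifted grid of mesh $2r/K$ divides the range of $\phi$ into at most $K+1$ cells.
2. A uniform permutation gives each pair a rank $\rho_i\in\{1,\dots,N\}$.
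3. A uniform $\omega\in[0,1)$ places pair $i$ in group $\lfloor\delta^{-1}\ln\rho_i+\omega\rfloor$.

Ranks below $j$ occupy at most $j-1$ groups, and the other ranks occupy at most $1+\lceil\delta^{-1}\ln(N/j)\rceil$. Thus at most $\ell$ groups are nonempty. Each combination of a cell and a nonempty group receives one mini-slot. Higher cells come first, and within a cell lower groups come first. Pair $i$ uses the mini-slot of its group in the cell containing $\phi(w_i)$.

**Theorem 1.**

(a) In every $(\sigma,\kappa)$-network, the cell mapping achieves the fraction

$$\Big(1-\frac\delta2\Big)\Big(1-\frac{2\ln(2\kappa+1)}K\Big).$$

(b) In every network with independent, not necessarily identical, local states, the cell mapping run with parameter values $\sigma=U^*$ and $\kappa=1$ achieves the fraction

$$\Big(1-\frac\delta2\Big)\Big(1-\frac{4\ln3}K\Big).$$

Definition 2 is not required in (b).

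*Proof:* See Appendix B. ∎

### B. CADS with Score Mapping

We now consider sequences $(N,M)$ with

$$M\to\infty,\qquad N^2/M\to\infty,\qquad \ln N=o(M). \tag{2}$$

Put $L=\ln(N/\sqrt M)$, so that $L\to\infty$ and $L/M\to0$. For $b\ge0$, define

$$\psi(v)=1+2bv+v^2,\qquad J(b)=\int_0^\infty\frac{v\,dv}{\psi(v)^2},\qquad D(\kappa)=\inf_{b\ge0}4(\kappa+b)^2J(b).$$

For $b\ge1$, splitting the integral at $1/b$ and $b$ gives

$$J(b)\le\frac{2+\ln b}{2b^2}. \tag{3}$$

The choices $b=0$ and $b=\kappa$ give $D(\kappa)\le\min\{2\kappa^2,\,16+8\ln\kappa\}$.

The score mapping has parameters $b\ge0$ and $\xi>0$, and measures weights in units of $\sigma$. Set

$$\varepsilon=(1+\xi)\sqrt{\frac{8J(b)L}{9M}},\qquad \theta=\max\{L^{-1/4},\sqrt\varepsilon\},\qquad u_j=(1+\theta)^j-1.$$

Let $n$ be the first index with $u_n\ge1/\varepsilon$. For $1\le j\le n$, *block* $j$ is $[u_{j-1},u_j)$. Write $h_j=u_j-u_{j-1}$ and $e_j=\varepsilon\psi(u_{j-1})$.

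**Algorithm 1: Score Mapping.**

1. Draw independent unit exponentials $G_1,\dots,G_N$ and, independently, uniform $\zeta_1,\dots,\zeta_n\in(0,1)$. Call pair $i$ *saturated* if $G_i\ge L$. Set
$$\eta_j=\frac{e_j}{2L\zeta_j},\qquad d_j=\frac{3e_j^2}{4Lu_j\sqrt{\zeta_j}}.$$
2. A pair with weight in block $j$ has score
$$S_i=\tilde w_i+\eta_j\min\{G_i,L\}.$$
For an unsaturated pair, $\tilde w_i=w_i$. For a saturated pair, $\tilde w_i$ is $w_i$ rounded up to a multiple of $\theta e_j$. Let $\mathcal S_j$ be the finite set of possible saturated scores in block $j$.
3. Cut $[u_{j-1},u_j+\eta_jL)$ into left-closed intervals at the points of $\mathcal S_j$ and of an independent, uniformly shifted grid of mesh $d_j$. Give each interval one mini-slot, shared by unsaturated pairs. Give each saturated pair one private mini-slot for every point of $\mathcal S_j$.
4. Reserve the first mini-slot for weights at least $u_n$. Order the others by decreasing block and, within a block, by decreasing score. An interval precedes the private mini-slots at its left endpoint.
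5. If more than $M$ mini-slots are needed, repeat all draws.

The layout depends only on shared randomness, so every pair can compute it locally.

**Lemma 2.** Fix $b$ and $\xi$. Under (2), the first layout is accepted with probability $1-o(1)$. Uniformly over deterministic weight vectors,

$$\mathsf E[Y]\ge w^*-(1+o(1))\,\varepsilon\,\psi(w^*).$$

*Proof:* See Appendix C. ∎

Because this bound holds for each weight vector, it applies to every joint distribution.

**Theorem 2.** Fix $\kappa\ge1$. Under (2), the score mapping with suitable $b$ and $\xi$ achieves the fraction

$$1-\Big(\frac23+o(1)\Big)\sqrt{\frac{D(\kappa)\ln(N^2/M)}M}$$

in every $(\sigma,\kappa)$-network. The $o(1)$ term does not depend on the network.

*Proof:* Since $w_i\le\bar q_iR_i$, we have $\mathsf E[(w^*)^2]\le\sigma^2$. Apply Lemma 2 to the weights $w_i/\sigma$. With $\varepsilon'=(1+o(1))\varepsilon$, this gives

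$$\mathsf E[Y]\ge(1-2b\varepsilon')\mathsf E[w^*]-2\varepsilon'\kappa U^*.$$

By Lemma 1, the fraction lost is at most

$$2(\kappa+b)\varepsilon'=(1+\xi+o(1))\,\frac23\sqrt{4(\kappa+b)^2J(b)\,\frac{2L}M}.$$

Let $\xi\to0$ and let $b$ follow a minimizing sequence for $D(\kappa)$, both sufficiently slowly. ∎

### C. The Optimal Worst-Case Guarantee

Our main result is that no $M$-mini-slot algorithm improves the constant in Theorem 2 when $\kappa>4/\pi$.

**Theorem 3.** Fix $\kappa>4/\pi$.

(a) Under (2),

$$1-\alpha(N,M,\kappa)=\Big(\frac23+o(1)\Big)\sqrt{\frac{D(\kappa)\ln(N^2/M)}M}.$$

The lower bound on the loss already holds for linear utilities and rates that are conditionally iid given one hidden scalar.

(b) For every $C>0$ there are positive constants $c',c''$, depending only on $C$ and $\kappa$, such that

$$c'\frac NM\le1-\alpha(N,M,\kappa)\le c''\frac NM\qquad\text{whenever }3\le N\le C\sqrt M.$$

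*Proof:* See Appendix D. ∎

## VI. Numerical Results

The table evaluates the guarantees of Theorem 1, rounded down. These are proved bounds, not simulation results. The first row has the default network size of [1].

| $N$ | $M$ | $(\delta,\ell,K)$ | Explicit factor in (1) | Independent links | Any dependence, $\kappa=2$ | Any dependence, $\kappa=10$ |
|---|---|---|---|---|---|---|
| $100$ | $200$ | $(0.4,12,15)$ | $\approx0.37$ | $0.56$ | $0.62$ | $0.47$ |
| $100$ | $1000$ | $(0.15,25,39)$ | $\approx0.37$ | $0.82$ | $0.84$ | $0.78$ |
| $10^4$ | $1000$ | $(0.2,44,21)$ | not applicable | $0.71$ | $0.76$ | $0.63$ |

More generally, let $M\ge\max\{N,200\}$ and $\delta=0.4$. Then $\ell\le4+2.5\ln(M/3)\le M/13$, so $K=12$ is allowed and Theorem 1(b) gives more than $1/2$. For small $M$, Theorem 1 can be weaker than (1). We do not claim that Theorem 1(b) is optimal for independent links.

## VII. Conclusion

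For fixed $\kappa$, mini-slot contention approaches the centralized utility once $M\gg\ln N$, whatever the dependence among links. For $\kappa>4/\pi$, we determined the leading term of the worst-case loss in regime (2), and its order for $3\le N=O(\sqrt M)$. The leading constant in the latter regime remains open, as does the exact converse for $\kappa\le4/\pi$.

## Appendix A: Proof of Lemma 1

Let $U_i^\star(q)=\max_{0\le x\le A_{\max}}\{U_i(x)-qx\}$. This is nonnegative and vanishes for $q\ge\bar q_i$. Hence the flow controller satisfies

$$U_i(A_i)-Q_iA_i/V=U_i^\star(q_i).$$

It admits nothing when $Q_i>V\bar q_i$, which gives the queue bound by induction.

Condition on the current queues, and put $H=\sum_iU_i^\star(q_i)+z\gamma\ge0$. If a centralized policy $\mathcal I$ supports $x\in\Lambda\cap[0,A_{\max}]^N$, then

$$\sum_iU_i(x_i)\le H+\mathsf E\Big[\sum_i\mathcal I_i(q_iR_i-zPg_i)\Big]\le H+\mathsf E[w^*].$$

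Thus $H+\min\{\mathsf E[w^*],U^*\}\ge U^*$, and the hypothesis gives

$$H+\mathsf E[Y]\ge(c_1-c_2)U^*. \tag{4}$$

Let $\Delta$ be the conditional one-slot drift of $\frac12(\sum_iQ_i^2+Z^2)$. Squaring the queue recursions and using $Q_i/V\ge q_i$ yields

$$\frac\Delta V\le\frac BV+\sum_iU_i(A_i)-H-\mathsf E[Y]. \tag{5}$$

Insert (4), take expectations and sum over $t<T$. The left side sums to a nonnegative number, so Jensen's inequality gives the utility bound.

Since $H,Y\ge0$, (5) also gives $\mathsf E[Z(T)^2]=O(T)$. The expected average interference up to time $T$ is at most $\gamma+\mathsf E[Z(T)]/T$, which tends to $\gamma$. The instantaneous constraint holds because pairs with $Pg_i>\nu$ abstain. ∎

## Appendix B: Proof of Theorem 1

We may assume that the stated fraction is positive, since otherwise Lemma 1 applies with $c_1=c_2=0$.

Fix the weights and the grid. Among the contenders in the highest occupied cell, let $k$ have the smallest rank. Set $w_k=0$ if nobody contends. Pair $k$ wins unless the second smallest rank in that cell belongs to its group.

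Given that this second rank is $s$, the smallest rank is uniform on $\{1,\dots,s-1\}$. Averaging over $\omega$ and using $\ln(s/(s-j))\ge j/s$, the collision probability is at most

$$\frac1{s-1}\sum_{j\ge1}\Big(1-\frac j{s\delta}\Big)^+
\le\frac1{s-1}\int_{1/2}^\infty\Big(1-\frac x{s\delta}\Big)^+dx
=\frac{((s\delta-\frac12)^+)^2}{2s\delta(s-1)}\le\frac\delta2.$$

The first inequality uses convexity, and the last uses $\delta\le1/2$. The set of ranks in the cell is independent of which pair holds the smallest one. Therefore

$$\mathsf E[Y]\ge(1-\delta/2)\,\mathsf E[w_k]. \tag{6}$$

The distance $y$ from $\phi(w^*)$ down to the grid is uniform on $[0,2r/K]$, and

$$\frac{(c-a)(w^*-w_k)}{(w^*+a)(w_k+c)}=1-e^{\phi(w_k)-\phi(w^*)}\le y.$$

With $\tilde\lambda=y/(c-a)$, we obtain

$$w^*-w_k\le\tilde\lambda(w^*+a)(w_k+c),\qquad \mathsf E[\tilde\lambda\mid w]=\lambda:=\frac r{K(c-a)}. \tag{7}$$

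Write $\mu=\mathsf E[w^*]$.

*Part (a).* Using $w_k\le w^*$, $ac=\sigma^2$ and $\mathsf E[(w^*)^2]\le\sigma^2$ in (7) gives

$$\mathsf E[w_k]\ge(1-\lambda(a+c))\mu-2\lambda\sigma\kappa U^*.$$

Since $e^r=2\kappa+1\ge3$,

$$\lambda(a+c+2\sigma\kappa)=\frac rK\cdot\frac{2e^r-1+e^{-r}}{e^r-e^{-r}}\le\frac{2r}K.$$

The claim follows from (6) and Lemma 1.

*Part (b).* Let $w^{(2)}$ be the second largest weight. Independence implies

$$\Pr(w^*>x,\ w^{(2)}>x')\le\Pr(w^*>x)\Pr(w^*>x'). \tag{8}$$

Indeed, condition on $i$ being the first index with $w_i>x$. The event $w^{(2)}>x'$ requires another weight to exceed $x'$. The conditioning preserves independence, makes earlier weights stochastically smaller and leaves later weights unchanged.

Let $\chi(x)=\min\{1,\lambda(x+c)\}$ and $\bar\chi=\mathsf E[\chi(w^*)]$. If $w_k<w^*$, then $w_k\le w^{(2)}$. So (7) and $w_k\ge0$ give

$$w^*-\mathsf E[w_k\mid w]\le(w^*+a)\chi(w^{(2)}).$$

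Integrating (8) over level sets, we get

$$\mathsf E[w_k]\ge\mu-(\mu+a)\bar\chi. \tag{9}$$

Equation (7) also implies $1/(w_k+c)\le\tilde\lambda+1/(w^*+c)$. By Jensen's inequality,

$$\mathsf E[w_k]+c\ge\mathsf E\Big[\Big(\lambda+\frac1{w^*+c}\Big)^{-1}\Big]\ge\frac{\bar\chi}{2\lambda}. \tag{10}$$

Here $a=U^*/3$, $c=3U^*$ and $8\lambda U^*=3\ln3/K$. If $\bar\chi\ge8\lambda U^*$, then (10) gives $\mathsf E[w_k]\ge U^*$. Otherwise we use (9). In both cases,

$$\mathsf E[w_k]\ge\Big(1-\frac{3\ln3}K\Big)\min\{\mu,U^*\}-\frac{\ln3}KU^*.$$

Apply (6) and Lemma 1. ∎

## Appendix C: Proof of Lemma 2

We first analyze one draw of the layout, without the rejection step. Implied constants may depend on $b$ and $\xi$. Note that $\varepsilon,\theta\to0$.

### A. Loss of Weight

The claim is trivial if $w^*=0$. It is also trivial if $w^*\ge u_n$, since then $w^*\le\varepsilon\psi(w^*)$. Otherwise let $j$ be the block containing $w^*$. Only contenders in this block matter. The earliest occupied mini-slot contains a pair $k$ of maximum score, and

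$$w^*-Y\le w^*-w_k+u_j\mathbf 1\{\text{collision}\}. \tag{11}$$

Fix the $G_i$ and consider the convex piecewise linear function

$$F(\zeta)=\max_i\Big\{\zeta\tilde w_i+\frac{e_j}{2L}\min\{G_i,L\}\Big\},$$

where $i$ ranges over contenders in block $j$. At $\zeta=\zeta_j$, the maximizers are exactly the pairs of maximum score. Hence $\tilde w_k=F'(\zeta_j)$ almost surely, and

$$\mathsf E[\tilde w_k\mid G]=F(1)-F(0)\ge w^*-e_j/2.$$

Rounding adds at most $\theta e_j$, so

$$\mathsf E[w^*-w_k]\le(1/2+\theta)e_j. \tag{12}$$

Next fix $\zeta_j$, and assume that the block has at least two contenders. Let $S_{-i}$ be the largest score of a contender other than $i$. For $x\ge0$,

$$\Pr(G_i<L,\ 0\le S_i-S_{-i}\le x\mid S_{-i})\le\frac x{\eta_j}\Pr(S_i>S_{-i}\mid S_{-i}). \tag{13}$$

To see this, put $y=(S_{-i}-w_i)/\eta_j$. If $y\ge L$, the left side vanishes. If $y<L$, then $G_i>y$ implies $S_i>S_{-i}$, and

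$$\Pr(y\le G_i\le y+x/\eta_j)\le(x/\eta_j)\Pr(G_i>y).$$

The events $\{S_i>S_{-i}\}$ are disjoint. By (13), the probability that an unsaturated pair leads by at most $x$ is therefore at most $x/\eta_j$.

A collision requires an unsaturated leader and no grid point separating the two largest scores. For a gap $x$, the latter event has probability $(1-x/d_j)^+$. Thus

$$\Pr(\text{collision}\mid\zeta_j)\le\frac1{d_j}\int_0^{d_j}\frac x{\eta_j}\,dx=\frac{3e_j\sqrt{\zeta_j}}{4u_j}.$$

The mean of this bound is $e_j/(2u_j)$. With (11) and (12), it gives

$$\mathsf E[w^*-Y]\le(1+\theta)e_j\le(1+\theta)\varepsilon\psi(w^*). \tag{14}$$

### B. Number of Mini-Slots

Let $N_s$ be the number of saturated pairs, so that $\mathsf E[N_s]=Ne^{-L}=\sqrt M$. Block $j$ uses at most

$$\frac{h_j}{d_j}+\frac{\eta_jL}{d_j}+2+(N_s+1)|\mathcal S_j| \tag{15}$$

mini-slots, where $|\mathcal S_j|\le h_j/(\theta e_j)+2$.

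Put $s_j=u_jh_j/\psi(u_{j-1})^2$. We have

$$h_j=\theta(1+u_{j-1}),\qquad \psi(v)\ge\tfrac12(1+v)^2,\qquad \frac{\psi'(v)}{\psi(v)}=O\Big(\frac1{1+v}\Big).$$

These relations give $\max_js_j=O(\theta)$ and

$$\sum_js_j\le(1+O(\theta))\int_0^\infty\frac{v+\theta(1+v)}{\psi(v)^2}\,dv=J(b)+O(\theta).$$

The first terms in (15) sum to

$$\frac{3M}{2(1+\xi)^2J(b)}\sum_js_j\sqrt{\zeta_j}.$$

This has mean at most $(1+o(1))M/(1+\xi)^2$ and variance $O(\theta M^2)$.

For the other terms, use $\sum_j(1+u_{j-1})^{-1}=O(1/\theta)$ and $n=O(\theta^{-1}\ln(1/\varepsilon))$. Since $\mathsf E[\zeta_j^{-1/2}]=2$,

$$\mathsf E\sum_j\frac{\eta_jL}{d_j}=\frac{4L}3\sum_j\frac{u_j}{e_j}=O\Big(\frac L{\theta\varepsilon}\Big)=O(M\sqrt\varepsilon).$$

Similarly,

$$\mathsf E\sum_j\big(2+(N_s+1)|\mathcal S_j|\big)=O\Big(\frac{\sqrt M}{\theta\varepsilon}\Big)=O(ML^{-1/4}).$$

Both are $o(M)$. By Chebyshev's and Markov's inequalities, the layout, including the reserved first mini-slot, fits with probability $1-o(1)$.

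Rejection conditions on this event, which does not depend on the weights. Since $w^*-Y\ge0$, conditioning multiplies the bound (14) by at most $1+o(1)$. ∎

## Appendix D: Proof of Theorem 3

The upper bound on the loss in (a) follows from Theorem 2 by letting $V\to\infty$. The upper bound in (b) is trivial if $M<4N$. Otherwise it follows from Theorem 1(a) with $\delta=1/M$ and $K=\lfloor M/N\rfloor-1\ge M/(2N)$.

For the lower bounds, take $U_i(x)=x$, $g_i=0$ and $A_{\max}$ sufficiently large. Then $U^*=\mathsf E[R^*]$, where $R^*=\max_iR_i$. In this appendix, $Y$ denotes the rate served in a slot.

The maps are chosen before the current states are drawn, so

$$\sum_i\bar x_i(T)\le\sup_\Theta\mathsf E[Y]+\frac1T\sum_i\mathsf E[Q_i(T)].$$

Stability makes the last term tend to zero along a subsequence. It therefore suffices to bound $\mathsf E[Y]$ uniformly over deterministic maps. We may assume $\Theta_i(0)=M+1$, since silencing zero-rate pairs never decreases $Y$.

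### A. Lower Bound in Part (a)

**The network.** Fix $b\ge0$, $v_1>0$ and $p>0$ with $\bar p:=p(v_1+1)\le1/2$. Put

$$\epsilon=\sqrt{2J(b)L/M},\qquad X=X(v)=\epsilon\psi(v).$$

Take $M$ large enough that $L\ge1$ and $X(v_1)\le1$. Draw a hidden variable $v\in(0,v_1)$ with density

$$f(v)=\frac{v}{C_1\psi(v)^3},\qquad C_1=\int_0^{v_1}\frac{v\,dv}{\psi(v)^3}.$$

Given $v$, the rates are iid, with density

$$p_v(u)=p\exp\Big[-L\Big(\frac{(u-v)^+}{X(v)}\Big)^3\Big],\qquad u>0,$$

and the remaining mass at zero. Write $\Pr_v$ and $\mathsf E_v$ for conditioning on $v$. Since $\int_0^\infty e^{-Ly^3}dy\le1$, this is a valid distribution, and for $a\ge0$,

$$\Pr\nolimits_v(R_i>0)\le\bar p,\qquad \Pr\nolimits_v\big(R_i>(v-a)^+\big)\le p(a+X). \tag{16}$$

**The centralized value.** On $(0,v+X)$, the density is at least $pe^{-L}=p\sqrt M/N$. Hence $\Pr_v(R^*\le u)\le e^{-p\sqrt M(v+X-u)}$ on that interval. Integration gives

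$$\mathsf E_v[R^*]\ge v+X-\frac1{p\sqrt M}=v+X-o(\epsilon). \tag{17}$$

For $x\ge1$, a union bound gives

$$\Pr\nolimits_v(R^*>v+xX)\le\frac{p\sqrt M X}{L}e^{-L(x-1)}.$$

The prefactor is $O(L^{-1/2})$, uniformly in $v$, so $\|(R^*-v)^+\|_2=O(\epsilon)$. Consequently,

$$U^*=\mathsf E[v]+o(1),\qquad \|R^*\|_2\le\|v\|_2+o(1). \tag{18}$$

**The distributed value.** Let $m^*=\min_im_i$. For $0\le m\le M$, define

$$F_{i,m}=\Pr\nolimits_v(m_i\le m),\qquad \lambda_m=\sum_iF_{i,m},\qquad a_m=\sum_i\frac{\mathsf E_v[(R_i-v)^+;\,m_i\le m]}{1-F_{i,m}}.$$

Then $F_{i,m}\le\bar p$ and $\pi_m:=\Pr_v(m^*>m)\le e^{-\lambda_m}$.

**Lemma 3.** For every $v\in(0,v_1)$,

$$\mathsf E_v[Y]\le v+\bar pX+\frac{(1+\bar p)^2}{2v}\sum_{m=1}^Me^{-\lambda_m}a_m^2.$$

*Proof:* By conditional independence,

$$\mathsf E_v[(Y-v)^+]=\sum_i\sum_{m=0}^M\mathsf E_v[(R_i-v)^+;\,m_i\le m]\,\Pr\nolimits_v\Big(\min_{j\ne i}m_j=m+1\Big).$$

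The last probability, multiplied by $1-F_{i,m}$, is at most $\Pr_v(m^*=m+1)$. Subtracting $\mathsf E_v[(v-Y)^+]$ gives

$$\mathsf E_v[Y]-v\le\sum_{m=0}^M\mathsf E_v\big[a_m-(v-Y)^+;\ m^*=m+1\big]. \tag{19}$$

Fix $m<M$ and condition on $m^*>m$, which preserves independence. Call pair $j$ *near* if $m_j=m+1$ and $R_j>v-a_m$. By (16), each pair is near with conditional probability at most $2p(a_m+X)$.

Let $y_j$ be the conditional probability that $j$ is the lowest-indexed near pair, and let $s=\sum_jy_j$. Given that $j$ is this pair, a later pair is near with probability at least $\sum_{k>j}y_k$. So at least two pairs are near with conditional probability at least

$$\sum_{j<k}y_jy_k=\frac12\Big(s^2-\sum_jy_j^2\Big)\ge\frac{s^2}2-p(a_m+X)s.$$

On the event $m^*=m+1$, the integrand in (19) is bounded as follows.

- If no pair is near, then $Y\le v-a_m$, so the integrand is nonpositive.
- If exactly one pair is near, it is at most $a_m$.
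- If at least two pairs are near, they collide and it equals $a_m-v$.

Since $vp\le\bar p$ and $\pi_ms\le\Pr_v(m^*=m+1)$, the $m$th term of (19) is at most

$$\pi_m\Big[(1+\bar p)a_ms-\frac{vs^2}2+\bar pXs\Big]\le\pi_m\frac{(1+\bar p)^2a_m^2}{2v}+\bar pX\Pr\nolimits_v(m^*=m+1).$$

The term $m=M$ equals $\pi_M(a_M-v)\le\pi_Ma_M^2/(4v)$ and obeys the same bound. Sum over $m$ and use $a_0=0$. ∎

We now average over the hidden variable. Since $X'(v)\ge0$,

$$\partial_vp_v(u)\ge\frac{3L}{X^3}\big((u-v)^+\big)^2p_v(u).$$

The maps do not depend on $v$. Differentiating under the integral, which dominated convergence permits, gives

$$\lambda_m'(v)\ge\frac{3L}{X^3}\sum_i\mathsf E_v\big[((R_i-v)^+)^2;\ m_i\le m\big].$$

By the Cauchy–Schwarz inequality,

$$(1-\bar p)^2a_m^2\le\frac{X^3}{3L}\lambda_m\lambda_m'.$$

The density $f$ was chosen so that $f(v)X(v)^3/v=\epsilon^3/C_1$. Moreover, for each $m$,

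$$\int_0^{v_1}e^{-\lambda_m}\lambda_m\lambda_m'\,dv\le\int_0^\infty ye^{-y}\,dy=1.$$

Lemma 3 therefore yields

$$\mathsf E[Y]\le\mathsf E[v]+\bar p\,\epsilon\,\mathsf E[\psi(v)]+\Big(\frac{1+\bar p}{1-\bar p}\Big)^2\frac{M\epsilon^3}{6LC_1}.$$

Combine this with (17), (18) and $M\epsilon^2=2J(b)L$ to obtain

$$\liminf\frac{1-U^{(M)}/U^*}{\epsilon}\ge\frac1{\mathsf E[v]}\left[(1-\bar p)\mathsf E[\psi(v)]-\Big(\frac{1+\bar p}{1-\bar p}\Big)^2\frac{J(b)}{3C_1}\right]. \tag{20}$$

**Choice of parameters.** Define

$$\kappa_b=\frac{\int_0^\infty v\,\psi(v)^{-3}dv}{\int_0^\infty v^2\psi(v)^{-3}dv}.$$

The substitution $v\mapsto1/v$ shows that $\int_0^\infty v^3\psi^{-3}=\int_0^\infty v\psi^{-3}$. Hence, as $v_1\to\infty$, we have $\mathsf E[v^2]\to1$ and $\mathsf E[v]\to1/\kappa_b$. Both $\mathsf E[\psi(v)]$ and $J(b)/C_1$ tend to $2+2b/\kappa_b$.

The function $b\mapsto\kappa_b$ is continuous, and $\kappa_0=(1/4)/(\pi/16)=4/\pi$. For $b\ge1$, its numerator is at least $1/(128b^2)$, because $\psi\le4$ on $[0,1/b]$. Its denominator is at most $J(b)/(2b)$. By (3), $\kappa_b\to\infty$.

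We can thus choose $b$ with $\kappa_b<\kappa$ arbitrarily close to $\kappa$. By (18), for all sufficiently large $v_1$ and then $M$, our network is a $(\|R^*\|_2,\kappa)$-network. Letting $p\to0$ and then $v_1\to\infty$, the right side of (20) tends to $\frac43(\kappa_b+b)$. Therefore

$$\liminf\frac{1-\alpha(N,M,\kappa)}{\sqrt{2L/M}}\ge\frac43(\kappa_b+b)\sqrt{J(b)}\ge\frac{\kappa_b}\kappa\cdot\frac23\sqrt{D(\kappa)}.$$

Letting $\kappa_b\uparrow\kappa$ proves (a).

### B. Lower Bound in Part (b)

Let $K=\lceil4(M+1)/N\rceil$. For $1\le k\le K$, the *item* $(i,k)$ represents pair $i$ having rate $1+k/(4K)$, and $k$ is its *level*. A *configuration* is an unordered set of two items $(i,k),(j,l)$ with $i\ne j$. All other pairs have rate zero.

Choose a configuration with probability proportional to $(1+|k-l|)^{-2}$. The normalizing sum is at most $2N^2K$. Since $1<R^*\le5/4<4/\pi$, this is a $(5/4,\kappa)$-network.

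The maps partition the $NK$ items into $M+1$ classes. There are at least $(NK-2(M+1))/3\ge NK/6$ disjoint triples, each contained in one class. We charge part of $\mathsf E[R^*-Y]$ to each triple.

*Case 1: two items of the triple have the same level.* They belong to different pairs, and neither is served in their configuration. This contributes at least $1/(2N^2K)$.

*Case 2: the three levels are distinct.* The triple contains items $(i,k)$ and $(j,l)$ with $d=l-k\ge2$. Consider any item $(i',k')$ with $i'\notin\{i,j\}$ and $k<k'<l$. If it signals before the class of the triple, pair it with $(j,l)$. Otherwise pair it with $(i,k)$. In either configuration, the better item is not served.

If the level gap of this configuration is $y\le d-1$, its contribution is at least

$$\frac y{4K}\cdot\frac1{2N^2K(1+y)^2}\ge\frac1{32N^2K^2(d-1)}.$$

There are at least $(N-2)(d-1)\ge N(d-1)/3$ distinct such configurations. Together they contribute at least $1/(96NK^2)$.

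Each charged configuration contains an item of the charging triple, so it is charged at most twice. Hence

$$\mathsf E[R^*-Y]\ge\frac{NK}{12}\min\Big\{\frac1{2N^2K},\frac1{96NK^2}\Big\}=\min\Big\{\frac1{24N},\frac1{1152K}\Big\}.$$

For $N\le C\sqrt M$, we have $1/N\ge N/(C^2M)$ and $K\le(8+C)M/N$. Dividing by $U^*\le5/4$ proves (b). ∎
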